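# Learning to Coordinate Anonymously: The Price Is the Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with a common payoff can imitate a single learner if they agree in advance on who plays which role. Without such an agreement, the known general reduction searches the $n!$ orderings of the $n$ agents, which is prohibitive when the game has a succinct description. We show that identical agents, with no identifiers, no communication, no common randomness and no view of each other's actions, can imitate any centralized learner on any finite class of stochastic games that is closed under renaming agents and actions. The regret grows by a factor of $\tilde O(L+n)$, where $L$ is the description length of a game, and this factor is optimal up to logarithms. Hence such a class, if succinct, is learnable in polynomially many steps by anonymous agents exactly when it is so learnable by a central controller. For games with polynomially many states we also give a reduction that uses polynomial computation. With exponentially many states this is impossible if one-way functions exist.

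## 1. Introduction

In a *common-interest stochastic game* (CISG), several agents act on one environment and share one payoff. A controller that chose all their actions would face an ordinary Markov decision process (MDP). The basic question about these games is how much harder learning becomes when there is no controller.

Brafman and Tennenholtz (2003) answered this question for games that are written out as tables. Agents that share an ordering of themselves can each run the same deterministic learner, R-MAX (Brafman & Tennenholtz, 2002), and play their own part of its joint action. Agents without an ordering can guess one. With $n$ agents this takes at least on the order of $n!$ trials, which is tolerable only because the table is itself exponential in $n$. They left succinctly represented games open. These are the games that matter when there are many agents: the payoff may be a sum of local terms, or the dynamics may be factored (Kearns & Koller, 1999; Guestrin, Koller, & Parr, 2001). A controller can then often learn in polynomially many steps.

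The later work known to us leaves this question open, for one of four reasons. (1) It attains centralized regret rates, but assumes an agreed ordering (Chang, Jafarnia-Jahromi, & Jain, 2021; Xu, Bi, & Chang, 2026). (2) It reaches the optimum with only a long-run guarantee (Yongacoglu, Arslan, & Yüksel, 2019). (3) It is polynomial in $n$, but finds an equilibrium that need not be optimal (Song, Mei, & Bai, 2021). (4) It assigns roles through a known feature of the game, such as collisions (Boursier & Perchet, 2019). In a general game no signaling mechanism is known in advance, an agent's influence may be arbitrarily weak, and a state need never be visited twice.

We give a reduction that works for every learner and every finite class closed under renaming, and we determine its cost. If a game is described by $L$ bits, anonymous agents match the controller's average regret, up to a logarithm, after $\tilde O(L+n)$ times as many steps. No resets are needed. A lower bound shows that the linear dependence on $L$ is necessary.

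The agents do not try to agree on a complete ordering. An agent without a role plays at random. If the outcomes hardly depend on its choices, the controller could not have made much use of it either. If they do depend on its choices, they reveal a random name that the agent has drawn, and that name is given a role. A telescoping likelihood ratio bounds the influence of all agents without roles, summed over all time, by $\tilde O(L+n)$.

Several tools are borrowed. Modeling the lack of a common language by symmetry goes back to Crawford and Haller (1990). Public prescriptions come from Nayyar, Mahajan, and Teneketzis (2013). Our scores are sequential conditional independence tests of the kind studied by Shaer, Maman, and Romano (2023) and Grünwald, Henzi, and Lardy (2024). Square roots of likelihood ratios are standard in density estimation (Zhang, 2006), and our restart rule is related to regret balancing (Abbasi-Yadkori, Pacchiano, & Phan, 2020). We remove common randomness by a variant of Newman's (1991) argument, which Bubeck, Li, Peres, and Sellke (2020) and Gan (2026) used for labeled players in collision games.

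Section 2 defines the model. Section 3 states the results and proves the main reduction. Section 4 discusses the assumptions. The appendices contain the lower bounds and the computationally efficient reduction.

## 2. Background

### 2.1 Game Definitions

There are $n\ge2$ agents, each with action set $[k]=\{1,\dots,k\}$, where $k\ge2$.

**Definition 1** *A CISG $M$ on a finite state set $S$ assigns to each state $s$ and joint action $a\in[k]^n$ a finitely supported distribution $M(\cdot\mid s,a)$ over outcomes. An outcome consists of a payoff in $[0,1]$ and a next state.*

The agents start together. All of them observe the initial state and every outcome, and none observes the actions of another. They know a class $\mathcal M$ of games on $S$ that contains the true game. The *description length* of a finite class is
$$L=\log_2(|\mathcal M|\,|S|).$$
If games and states are specified by polynomially many bits, then $L$ is polynomial, although there may be exponentially many states and joint actions.

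A *controller* is a randomized algorithm that chooses whole joint actions on the basis of the observed history. We extend it arbitrarily to histories that it would never encounter. An *anonymous protocol* is a single randomized program that every agent runs, with independent coins and without being given an index.

A *renaming* $\sigma$ consists of a permutation $\pi$ of $[n]$ and permutations $\varphi_1,\dots,\varphi_n$ of $[k]$. It acts by
$$\sigma(a)_i=\varphi_i(a_{\pi(i)}),\qquad M^\sigma(\cdot\mid s,a)=M(\cdot\mid s,\sigma(a)).$$

**Definition 2** *A class is symmetric if it is closed under all renamings. It is agent-symmetric if it is closed under those in which every $\varphi_i$ is the identity.*

These are properties of the class. The individual games need have no symmetry. An anonymous protocol performs equally well on a game and on any permutation of its agents, so agent-symmetry costs no generality. The same is true of symmetry when each agent numbers its own actions arbitrarily, as Brafman and Tennenholtz allow. Classes defined by unknown local payoff terms or by unknown factored dynamics are symmetric.

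### 2.2 Regret, Complexity and Standard Facts

Let $v=v(M)$ be the optimal long-run average payoff of a controller that knows $M$. We assume that it does not depend on the initial state, as in an ergodic game. Renaming does not change it. The *regret* of a stretch of $t$ consecutive steps is $tv$ minus the payoff collected in it.

An algorithm has *regret $B$ for $T$ steps with confidence $p$* if the following holds for every game in $\mathcal M$ and every initial state: with probability at least $p$, every initial stretch of at most $T$ steps has regret at most $B$.

Classes that are only agent-symmetric need one more parameter. For a vector $c=(c_1,\dots,c_k)$ of nonnegative integers with sum $u\ge1$, put
$$\mu(c)=\frac{u!}{\prod_j c_j!}\prod_j\Big(\frac{c_j}{u}\Big)^{c_j},\qquad \Lambda(n,k)=\max_{c_1+\dots+c_k=n}\frac1{\mu(c)} .$$
Thus $\mu(c)$ is the largest probability with which $u$ independent, identically distributed actions have counts $c$. Raising $c_j$ by one multiplies $\mu(c)$ by $(1+1/c_j)^{c_j}/(1+1/u)^u\le1$, where the numerator is $1$ if $c_j=0$. So $\mu(c)\ge1/\Lambda(n,k)$ whenever $u\le n$. Also $\Lambda(n,k)\le(n+1)^{k-1}$, because $c$ is the likeliest count vector under the frequencies $c/n$.

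We write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$. Besides the Azuma–Hoeffding inequality, we use three facts.

- $\mathrm{TV}(P,Q)\le\sqrt{2H^2(P,Q)}$.
- If the one-step $H^2$ distances between two processes sum to at most $x$ along every path, their laws satisfy $H^2\le x$. This follows by induction from $(1-h)(1-(x-h))\ge1-x$ for $0\le h\le x$.
- A nonnegative supermartingale that starts at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$ (Ville's inequality).

## 3. The Algorithms

Our main result is the following reduction.

**Theorem 1** *Let $\mathcal M$ be a finite agent-symmetric class. Put $\Lambda=1$ if it is symmetric, and $\Lambda=\Lambda(n,k)$ otherwise. Suppose that a controller has regret $B\ge1$ for $T\ge2$ steps with confidence $3/4$. Let $0<\delta<1$, and let $\lambda$ be an integer with*
$$\lambda\ \ge\ \Lambda\big(L+n\ln(nk/\delta)\big)+\ln T .$$
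*Then some anonymous protocol has regret $C\lambda B\ln T$ for $\lambda T$ steps with confidence $1-\delta$, where $C$ is an absolute constant.*

The reduction preserves rates. For example, if controllers attain regret $c\sqrt T$ for each $T$, applying the theorem with horizon $\lceil T/\lambda\rceil$ gives anonymous regret $O(c\sqrt{\lambda T}\ln T)$ for $T\ge2\lambda$ steps.

Call a family of classes *polynomially learnable* if, for every $\epsilon>0$, regret $\epsilon T$ for $T$ steps can be attained with confidence $3/4$, for some $T\ge1/\epsilon$ that is polynomial in $n$, $k$ and $1/\epsilon$.

**Corollary 1** *A family of symmetric classes with $L$ polynomial in $n$ and $k$ is polynomially learnable by anonymous protocols if and only if it is polynomially learnable by controllers. The same holds for agent-symmetric classes when $k$ is bounded.*

**Proof:** A controller can simulate all the agents. Conversely, apply Theorem 1 to a controller of accuracy $\epsilon'$. The resulting accuracy is $O(\epsilon'\ln(nk/\epsilon'))$, which is at most $\epsilon$ for a polynomially small $\epsilon'$. □

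The next theorem shows that neither $L$ nor $\Lambda$ can be removed, and that in general the reduction cannot use polynomial computation.

**Theorem 2** *The following hold even if the agents have a common random source.*

*(a) Let $d\ge n$ be an integer with $r=\lceil2\ln(16d)\rceil\le n/2$, and let $B\ge2r+2$ be an integer. There is a symmetric class with $k=2$ and $L=O(d\log^3d+\log B)$ on which a controller has regret $B$ forever, with confidence $1$. Every anonymous protocol, in some game of this class, has regret at least $dB/2$ after $dB$ steps with probability at least $7/8$.*

*(b) For all $n$ and $k$ there is an agent-symmetric class, consisting of one single-state game, on which a controller always earns $1$. With probability at least $7/8$, any anonymous protocol earns nothing in the first $\lfloor\Lambda(n,k)/8\rfloor$ steps.*

*(c) If one-way functions exist, there are symmetric classes of efficiently simulable games, with $k=2$, polynomial $L$ and value $1/2$, on which a polynomial-time controller has regret $O(n)$ forever. Every anonymous protocol that runs for polynomial time earns nothing, with probability $1-o(1)$, in some game of the class.*

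By part (a), the factor in Theorem 1 is optimal for symmetric classes up to logarithms, for description lengths from nearly linear to exponential in $n$. The games in part (c) have exponentially many states. When the states can be listed and only the stage games are succinct, the computational obstacle disappears.

**Theorem 3** *Let $\mathcal M$ be a symmetric class, possibly infinite, with $N$ states, in which each distribution $M(\cdot\mid s,a)$ has at most $W$ possible outcomes. Suppose that a controller with $\kappa$ random bits earns expected average payoff at least $v(M)-\epsilon$ over $q$ steps, from every state of every game.*

*Then there are an anonymous protocol and a number $T_0$, polynomial in $n,N,W,q,\kappa,1/\epsilon,1/\delta$, such that with probability at least $1-\delta$ the average payoff of the first $t$ steps is at least $v(M)-6\epsilon$ for all $t\ge T_0$. The protocol needs only these parameters, $k$, and black-box access to the controller. Its additional computation per step is polynomial.*

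If the payoff is a function of the state and joint action, one can take $W=N$. Theorems 2 and 3 are proved in Appendices A and B.

We prove Theorem 1 in three cases, each of which removes an assumption of the previous one. In Cases 1 and 2 the agents have a common random source and distinct *names* $z=(z_1,\dots,z_n)$ from a set $[K]$. Each agent knows only its own name. A name is *true* if some agent holds it, and *false* otherwise. In these two cases we fix the game $M$, the initial state and $z$ arbitrarily.

**Case 1: Common randomness, and a bound on the influence of agents without roles.** The agents keep a common *registry* $R$. This is a list of at most $n$ distinct names that starts empty and only grows. For now it may grow by any rule that depends on the common past.

Time is divided into *runs* of at most $T$ steps, during which the registry is fixed. A run starts a new copy of the controller, with new coins, at the current state. At step $t$, in state $s_t$, the copy recommends a joint action $a_t$. The agents then form a common *prescription* $g_t:[K]\to[k]$.

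- The $j$th registered name receives component $j$ of $a_t$.
- Every other name receives an independent draw from a distribution $p_t$. If the class is symmetric or the registry is full, $p_t$ is uniform. Otherwise it is the empirical distribution of the components $j>|R|$ of $a_t$.

Agent $i$ plays $g_t(z_i)$. The copy is shown the outcome $o_t$ as if its recommendation had been followed. Define
$$P_t(\cdot\mid g)=M\big(\cdot\mid s_t,(g(z_1),\dots,g(z_n))\big),\qquad \bar P_t=\mathbb E_g\,P_t(\cdot\mid g),$$
$$V_t=\mathbb E_g\,H^2\big(P_t(\cdot\mid g),\bar P_t\big),$$
where $g$ is drawn as $g_t$ is. We call $V_t$ the *influence* at step $t$. Put $\gamma=1/(8000\Lambda)$. A run is *faulty* if one of its initial stretches has total influence at most $\gamma$ and regret greater than $B$.

**Lemma 1** *Condition on everything that precedes a run, and suppose that all registered names are true. Then the run is faulty with probability at most $1/3$.*

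**Proof:** Continue the run for a full $T$ steps with its registry unchanged. This can only enlarge the event. Let $Q$ be the joint law of the controller's coins and the outcomes. The quantities $a_t$, $\bar P_t$ and $V_t$ are functions of the coins and the earlier outcomes, and under $Q$ the conditional law of $o_t$ is $\bar P_t$.

For the analysis only, draw an independent renaming $\sigma$. The agent with the $j$th registered name gets $\pi(i)=j$ and $\varphi_i=\mathrm{id}$. The remaining agents are matched with the remaining components uniformly at random. Their $\varphi_i$ are independent and uniform if the class is symmetric, and are identities otherwise. Thus $M^\sigma\in\mathcal M$.

Fix a recommendation $a$. In the symmetric case, $\sigma(a)$ has the same law as the joint action that the agents play. Otherwise it has that law conditioned on the unregistered agents producing the right action counts, an event of probability at least $1/\Lambda$. Therefore, on every path,
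$$h_t^\sigma:=H^2\big(M(\cdot\mid s_t,\sigma(a_t)),\bar P_t\big)\quad\text{satisfies}\quad\mathbb E_\sigma h_t^\sigma\le\Lambda V_t .$$

Let $G_\sigma$ be the event that some initial stretch has $\sum h_t^\sigma\le1/800$ and regret greater than $B$. By Markov's inequality, each faulty path lies in $G_\sigma$ with probability at least $9/10$ over $\sigma$.

Let $Q_\sigma$ be the process that draws $o_t$ from $M(\cdot\mid s_t,\sigma(a_t))$ as long as $\sum_{j\le t}h_j^\sigma\le1/800$, and from $\bar P_t$ afterwards. Until it switches, it is the controller playing $M^\sigma$. The event $G_\sigma$ is decided before the switch, so $Q_\sigma(G_\sigma)\le1/4$.

The one-step distances between $Q_\sigma$ and $Q$ sum to at most $1/800$ on every path. Hence $\mathrm{TV}(Q_\sigma,Q)\le1/20$ and $Q(G_\sigma)\le3/10$. Averaging over $\sigma$ gives $\frac9{10}Q(\text{faulty})\le\frac3{10}$. □

A run that goes badly must be stopped early, although the agents do not know $v$. They keep a *target* $\rho$, initially $1$. The *deficit* of a run after $t$ steps is $\rho t$ minus its payoff. The run ends as soon as its deficit exceeds $2B$, a name is registered, or its length reaches $T$.

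An *epoch* consists of $m$ runs, where $m$ is odd. At the end of an epoch the target is lowered by $B/\tau$, where $\tau$ is the median length of its runs.

**Lemma 2** *Let $D\ge0$, $0<\alpha<1$ and*
$$m\ge\max\{20(D/\gamma+n+\lambda),\ 113\ln(T/\alpha)\}.$$
*Outside an event of probability $\alpha$, the following holds for all $t\le\lambda T$. If $\sum_{j\le t}V_j\le D$ and no false name has been registered by step $t$, then the first $t$ steps have regret at most*
$$Z:=3mB(2+6\ln T).$$

**Proof:** At most $T$ epochs begin within $\lambda T$ steps. In each epoch, count the faulty runs that start with only true names registered. By Lemma 1 and Azuma–Hoeffding, this count reaches $0.4m$ with probability at most $e^{-2m/225}\le\alpha/T$. Exclude these events, and fix $t$ as in the statement.

Among the runs completed by step $t$, at most $D/\gamma$ have influence above $\gamma$, at most $n$ end with a registration, and at most $\lambda$ have length $T$. Together these are at most $m/20$ runs. So in every completed epoch, more than half of the runs end with deficit greater than $2B$ and regret at most $B$. One of these has length at most $\tau$.

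Write $\Delta=\rho-v$. The deficit of a run minus its regret is $\Delta$ times its length. Hence every completed epoch has
$$\Delta>B/\tau\ge1/T .$$
In particular, the update keeps $\Delta$ nonnegative.

Since $\rho\le1$, a deficit never exceeds $2B+1\le3B$. The first $u$ steps of a run therefore have regret at most $3B-\Delta u$. At least half of the runs in a completed epoch have length at least $\tau$, so the epoch has regret at most
$$m(3B-\Delta\tau/2).$$
If this is positive, then $B/\tau>\Delta/6$, and the update multiplies $\Delta$ by less than $5/6$. As $\Delta$ starts at no more than $1$, there are at most $1+\log_{6/5}T\le1+6\ln T$ such epochs. Each of them, and the unfinished epoch, costs at most $3mB$. □

**Case 2: Common randomness only.** We now give a registration rule that bounds the total influence.

Let $\Theta$ be the set of pairs $\theta=(M',z')$, where $M'\in\mathcal M$ and $z'$ is a tuple of $n$ distinct names. Then $|\Theta|\le2^LK^n$. Define $P_t^\theta(\cdot\mid g)$ as $P_t(\cdot\mid g)$ was defined, with $\theta$ in place of $(M,z)$. The agents compute the weights and the prediction
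$$w_t(\theta)\propto\prod_{j<t}P_j^\theta(o_j\mid g_j),\qquad f_t(o\mid g)=\sum_\theta w_t(\theta)P_t^\theta(o\mid g).$$

For $y=0,\dots,K$, let $f_t^y(o\mid g)$ be the expectation of $f_t(o\mid g)$ when the actions of all unregistered names greater than $y$ are redrawn from $p_t$. Thus $f_t^K=f_t$, and $f_t^0$ is a distribution that does not depend on the random part of $g_t$. Put
$$b_t(y)=\frac{f_t^y(o_t\mid g_t)}{f_t^{y-1}(o_t\mid g_t)},\qquad E_t(y)=\prod_{j\le t}b_j(y),$$
with $0/0=1$. We call $E_t(y)$ the *score* of $y$. A name is registered as soon as its score reaches $K/\alpha$, provided that there is room. Ties are taken in numerical order.

If $y$ is registered then $b_t(y)=1$. If it is unregistered, the definition gives three properties:

1. $b_t(y)$ does not depend on the actions of unregistered names greater than $y$.
2. With the outcome and all other actions held fixed, its mean over $g_t(y)\sim p_t$ is $1$.
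3. $b_t(y)\le1/p_t(g_t(y))\le nk$.

**Lemma 3** *With probability at least $1-4\alpha$, no false name is ever registered, and*
$$2\sum_tV_t\ \le\ \ln|\Theta|+4\ln(1/\alpha)+n\ln(nkK/\alpha).$$

**Proof:** Conditional expectations at step $t$ are taken given the past and $a_t$. We abbreviate $P_j(o_j\mid g_j)$ to $P_j$, and do likewise for $\bar P_j$, $f_j$ and $f_j^0$. On the realized path these numbers, and all the $f_j^y$, are almost surely positive.

The conditional mean of $\sqrt{\bar P_t/P_t}$ is $1-V_t\le e^{-V_t}$. So $\prod_{j\le t}e^{V_j}\sqrt{\bar P_j/P_j}$ is a supermartingale. Except with probability $\alpha$, for all $t$,
$$2\sum_{j\le t}V_j\le2\ln(1/\alpha)+\ln\prod_{j\le t}\frac{P_j}{\bar P_j}.\tag{1}$$

The product of $b_j(y)$ over all names telescopes to $f_j/f_j^0$. Consequently
$$\prod_{j\le t}\frac{P_j}{\bar P_j}=\Big(\prod_{j\le t}\frac{P_j}{f_j}\Big)\Big(\prod_{j\le t}\frac{f_j^0}{\bar P_j}\Big)\Big(\prod_{y\text{ false}}E_t(y)\Big)\Big(\prod_{y\text{ true}}E_t(y)\Big).\tag{2}$$
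We bound the four factors in turn.

The first is at most $|\Theta|$, because $\prod_jf_j$ is the average of the likelihoods of all $\theta\in\Theta$.

The second is a supermartingale, because $o_j$ has conditional law $\bar P_j$ and $f_j^0$ is fixed before $g_j$ is drawn. It stays below $1/\alpha$ except with probability $\alpha$.

For the third, condition also on $o_t$ and on the actions of the true names. The actions of the unregistered false names remain independent with law $p_t$, since nobody plays them. Integrate them out from the largest name to the smallest. By properties 1 and 2, the product of their $b_t(y)$ has mean $1$. So the third factor is a martingale, and it stays below $1/\alpha$ except with probability $\alpha$.

In the same way, the score of each false name is a martingale. Except with probability $K\cdot(\alpha/K)$, none of them reaches the threshold. Then there is always room for a true name, and its score stops changing when it crosses the threshold. By property 3, the fourth factor is at most $(nkK/\alpha)^n$.

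Substituting these bounds into (1) proves the lemma. □

The term $\ln|\Theta|$ occurs once in this bound. Testing each name by a separate argument would pay it $n$ times.

**Case 3: No names and no common randomness.** Set
$$\eta=\frac{\delta}{8(L+1)},\qquad K=\lceil2n^2/\eta\rceil,\qquad\alpha_1=\frac{\delta\,2^{-L}}{24},\qquad\alpha_2=\frac\delta{40}.$$
Each agent draws its name uniformly from $[K]$. This is the only randomness that the protocol uses. Two names coincide with probability at most $n^2/(2K)\le\delta/32$. We condition on the names being distinct.

A *tape* is a complete realization of the common random source. We will write suitable tapes into the program. Once a tape is fixed, the prescriptions are functions of the *history* $h$, which consists of the initial state and the outcomes. The protocol has two phases.

- In the first phase, the agents follow Case 1 with a tape $\omega$ and register nobody. For each $M'\in\mathcal M$ they compute $\ell_{M'}(h)$, the average of $\prod_jP_j^{(M',z')}(o_j\mid g_j)$ over all tuples $z'$ of distinct names. The phase ends as soon as $\ell_{M'}(h)\le\eta$ for every $M'$.
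- If the first phase ends with history $h$, the agents start Case 2 afresh, with $\alpha=\alpha_2$ and a tape $\omega_h$ reserved for that history.

For fixed $\omega$, the number $\ell_M(h)$ is the probability of $h$ in the game $M$. The first phase therefore waits until the history is unpredictable enough to serve as a common seed.

Let $D$ be the larger of the bound on $\sum V_t$ given by Lemma 3 with $\alpha_2$, and
$$D_1=1+\tfrac12\big(3\ln(1/\alpha_1)+\ln(2|\Theta|/\eta)\big).$$
Since $n\ln(L+1)\le L+1+n\ln n$, we have $D=O(L+n\ln(nk/\delta))$. Both phases use the least odd $m$ allowed by Lemma 2 for this $D$ and for $\alpha=\min(\alpha_1,\alpha_2)$. Then $m=O(\lambda)$ and $Z=O(\lambda B\ln T)$.

Say that a phase *fails* if one of its initial stretches, within the horizon $\lambda T$, has regret greater than $Z$.

*Choosing the first tape.* Fix $M$, the initial state and $z$, and let $\omega$ be random. Suppose that $\theta=(M',z')$, where $z'$ shares no name with $z$. Given the past, $a_t$, and the actions prescribed to the names in $z'$, the outcome still has law $\bar P_t$. So $\prod_jP_j^\theta/\bar P_j$ is a supermartingale. Except with probability $\alpha_1$, all these supermartingales stay below $|\Theta|/\alpha_1$.

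Suppose that the phase has not ended after step $t$. Then $\ell_{M'}(h)>\eta$ for some $M'$. At most a fraction $n^2/K\le\eta/2$ of the tuples $z'$ share a name with $z$, and each likelihood is at most $1$. Hence some $\theta=(M',z')$ with $z'$ disjoint from $z$ has likelihood greater than $\eta/2$. It follows that
$$\prod_{j\le t}\frac{P_j}{\bar P_j}\le\prod_{j\le t}\frac1{\bar P_j}\le\frac{2|\Theta|}{\alpha_1\eta}.$$
Inequality (1) holds for any registration rule, so we may apply it with $\alpha_1$. Adding $1$ for the last step, the total influence of the phase is at most $D_1$.

By Lemma 2, the first phase fails with probability at most $3\alpha_1=2^{-L}\delta/8$. Average over $z$, and sum over the $2^L$ pairs of a game and an initial state. This shows that there is one tape $\omega$ for which the failure probability is at most $\delta/8$ for every such pair. Fix it.

*Choosing the other tapes.* Draw the tapes $\omega_h$ independently, and fix a game $M$ and an initial state. Let $F_h$ be the probability, over names and outcomes, that the first phase ends with $h$ and the second phase fails.

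The variable $F_h$ depends only on $\omega_h$, and $0\le F_h\le\ell_M(h)\le\eta$. Lemmas 2 and 3 hold for every tuple of names and every initial state, so $\mathbb EF_h\le5\alpha_2\ell_M(h)$. The possible final histories are disjoint events, and hence $\sum_h\mathbb EF_h\le\delta/8$. Using independence and $e^x\le1+2x$ on $[0,1]$, we obtain
$$\Pr\Big[\sum_hF_h\ge\frac{3\delta}8\Big]\le e^{-3\delta/(8\eta)}\prod_h\mathbb Ee^{F_h/\eta}\le e^{-\delta/(8\eta)}=e^{-L-1}.$$
A union bound over the $2^L$ pairs yields tapes for which the second phase always fails with probability at most $3\delta/8$.

With these tapes, the total failure probability is at most $\delta/32+\delta/8+3\delta/8<\delta$. Otherwise, every initial stretch of at most $\lambda T$ steps has regret at most $2Z$. This proves Theorem 1. □

## 4. Discussion

For symmetric classes, the worst-case price of anonymity is the description length of the game, up to logarithms. When actions have common meanings, the agents may also have to produce an exact division of labor before they receive any signal. This costs the factor $\Lambda(n,k)$, which is polynomial for bounded $k$ and equals $n^n/n!$ when $k\ge n$. We have shown that each factor is necessary, but not that their product is.

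Observability of the state is essential. If the games of Appendix A could hide their state, they would not need to mask it. Their description length would then be polynomial, while the price of anonymity would be exponential. An observed state forces the game to show the effect of an action at once, and by Lemma 3 a short description can disguise that effect only for a limited time.

Theorem 1 counts steps of play. Its protocol sums over all hypotheses, and its tapes come from an existence argument. Theorem 2(c) shows that some inefficiency is unavoidable in this generality, assuming one-way functions. Theorem 3 is computationally efficient, but preserves the controller's learning time only up to a polynomial. We do not know whether one reduction can preserve both the rate and the running time for games with few states.

## Appendix A. The Lower Bounds

**Proof of Theorem 2(a).** Identify the two actions with $\mathbb F_2$. Put $b=\lceil\log_2(16dn^2)\rceil$, and let $\mathbb F$ be the field with $2^{rb}$ elements. We view an element of $\mathbb F$ as a list of $r$ blocks of $b$ bits.

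A game is specified by an affine map $\chi(x)=Ax+c$ from $\mathbb F_2^n$ to $\mathbb F_2^b$, and a polynomial $\psi$ over $\mathbb F$ of degree less than $rd$. Play proceeds in episodes of $B$ steps, each starting at a fixed state $s_0$. The first $r+1$ steps pay nothing. Call their joint actions $x_0,\dots,x_r$.

- After $x_{j-1}$, for $1\le j\le r$, the state is $(j,\nu,w)$. Here $\nu$ is a fresh uniform element of $\mathbb F$, and
$$w=\big(\chi(x_0),\dots,\chi(x_{j-1}),0,\dots,0\big)+\psi(\nu).$$
These are Markov transitions: the game subtracts the old mask, overwrites one block, and adds a new mask.
- After $x_r$, the episode *succeeds* if there are distinct indices $i_1,\dots,i_r$ such that $\chi(x_j)+\chi(x_0)$ is column $i_j$ of $A$ for every $j$. This too can be decided from the state and $x_r$.
- The remaining $B-r-1$ steps follow one of two fixed paths back to $s_0$. Each step pays $1$ after a success and $0$ otherwise.

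A renaming permutes the columns of $A$ and changes $c$, so the class is symmetric. Its description length is $O(bn+r^2db+\log B)=O(d\log^3d+\log B)$.

A controller always succeeds by playing $x_0=0$ and the unit vectors $x_j=e_j$. Thus $v=(B-r-1)/B\ge1/2$. Its regret is at most $B-r-1$ until it first reaches $s_0$, and grows by at most $r+1$ in total thereafter.

Now run an anonymous protocol from $s_0$ for $d$ episodes, with $A$, $c$ and $\psi$ uniformly random. The $rd$ values of $\nu$ are distinct except with probability $(rd)^2/2^{rb+1}\le1/512$. Condition on distinct values. The masks $\psi(\nu)$ are then independent and uniform. So until the first success, play coincides with play in an environment that displays independent uniform values $w$ and declares every episode a failure.

In that environment, condition on the displayed states and the common random source. The agents' action sequences are then independent and identically distributed, and independent of $A$. Consider one episode. It can meet the success condition in two ways.

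First, we may have $x_j+x_0=e_{i_j}$ for all $j$, with distinct $i_j$. Define the *pattern* of agent $i$ as the $i$th coordinates of $x_1+x_0,\dots,x_r+x_0$. Then exactly one agent has each of the $r$ unit patterns, and the others have the zero pattern. The probability of these counts is at most
$$\frac{n!}{(n-r)!}\,n^{-r}\Big(1-\frac rn\Big)^{n-r}\le e^{-r/2}\le\frac1{16d}.$$

Second, $A$ may annihilate one of the nonzero vectors among the $rn$ vectors $x_j+x_0+e_i$. This has probability at most $rn2^{-b}\le1/(32d)$.

So some episode succeeds with probability at most $1/512+1/16+1/32<1/8$. The same bound must hold for some fixed game. If no episode succeeds, the regret is $dBv\ge dB/2$. □

**Proof of Theorem 2(b).** Choose $c$ with sum $n$ and $\mu(c)=1/\Lambda(n,k)$. The game pays $1$ if the action counts equal $c$, and $0$ otherwise. Until the first payoff, play coincides with play in a game that always pays $0$. There, given the common source, the actions at each step are independent and identically distributed. They have counts $c$ with probability at most $\mu(c)$. A union bound over the steps completes the proof. □

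**Proof of Theorem 2(c).** If one-way functions exist, there are families of pseudorandom functions: these are efficiently computable, have short keys, and cannot be distinguished from random functions in polynomial time by oracle queries (Goldreich, Goldwasser, & Micali, 1986; Håstad, Impagliazzo, Levin, & Luby, 1999).

Use the construction of part (a) with $r=\lfloor n/2\rfloor$, $b=n$, $B=2r+2$, and $\psi$ drawn from such a family. If $\psi$ were truly random, the argument above would bound the probability of a success in polynomially many episodes by $e^{-\Omega(n)}$. The game and all the agents can be simulated in polynomial time with oracle access to $\psi$. Hence the probability remains negligible for pseudorandom $\psi$, and so also for some fixed game. □

## Appendix B. The Polynomial-Time Reduction

We prove Theorem 3. The agents find an influential agent by passing between two joint actions one coordinate at a time, a standard way to find a relevant variable (Blum, Hellerstein, & Littlestone, 1995). They cannot return to a state at will, so each experiment waits until play reaches its state. As in R-MAX, a block of play then either earns a good payoff in expectation or has a substantial chance of advancing a bounded amount of exploration.

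Put $\beta=\epsilon/q$ and $\xi=\beta/(16n)$. The integers $J,m,I,\nu$ are chosen below.

**Initialize.** Each agent draws a name from $[K]$, where $K=\lceil3n^2/\delta\rceil$. It also draws a private *pool* of $J$ independent coin strings for the controller. The registry is empty. An *era* is a period with a fixed registry, so there are at most $n+1$ eras. Each state has a queue of tests, which is emptied at the start of every era. The *common pool* is that of the most recently registered agent.

**Act.** Time is divided into blocks of $q$ steps. Within an era, the blocks that start at $s$ receive the *types* $(s,1),\dots,(s,J)$ cyclically. In a block of type $(s,j)$, a new copy of the controller runs with string $j$ of the common pool. Registered agents play their components of its recommendation. The others play uniformly at random with private coins. In the first era no pool is needed.

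The *context* of a step is its state together with the actions of the registered agents. The first $m$ blocks of each type in an era are *recording* blocks. At the end of such a block, a test of each of its contexts is appended to the queue of that context's state.

In any other block, a visit to a state with a nonempty queue is used for the next step of the first test in that queue. Such a block is *disturbed*. A completed test is removed from its queue.

**Test a context.** The registered agents always play the actions of the context. Repeat the following $I$ times, or until a name is selected.

1. Each unregistered agent privately draws two uniform actions. For $y=0,\dots,K$, let $x^y$ be the joint action in which those with names at most $y$ play their second action and the rest play their first.
2. Play each $x^y$ for $\nu$ steps, and form the empirical distribution $\hat P^y$ of its outcomes.
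3. Select the least $y$, if any, with $\mathrm{TV}(\hat P^{y-1},\hat P^y)>5\xi$.

If $y$ is selected, its holder transmits its pool. For each of the $J\kappa$ bits, it makes the joint action equal to $x^{y-1}$ or $x^y$ for $\nu$ steps. Everyone decodes the bit according to which of $\hat P^{y-1}$ and $\hat P^y$ is closer to the new empirical distribution. Then $y$ is registered, the rest of the block is played arbitrarily, and a new era begins.

**Analysis.** For a list $R$ of registered agents, draw $\sigma$ as in Lemma 1. Let $\mathrm{val}(s,R,\omega)$ be the controller's expected average payoff over $q$ steps in $M^\sigma$, from state $s$ with coin string $\omega$, averaged over $\sigma$. Its mean over $\omega$ is at least $v-\epsilon$. Each block has such a value. For blocks of the first era we use the pool of agent 1, since their play does not depend on the string.

Complete a context by uniform actions of the unregistered agents. Call the context *sensitive* if the expected TV distance between the resulting outcome distribution and its average exceeds $\beta$. Call a state $s'$ *exposed* for a type if a block of that type, played without tests, contains a sensitive context at $s'$ with probability greater than $\epsilon/N$.

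We choose the parameters so that each of the following fails with probability at most $\delta/6$.

1. The names are distinct.
2. For every $s$, every $R$ and every agent's pool, the average of $\mathrm{val}$ over the pool is at least $v-2\epsilon$. By Hoeffding's inequality, $J=\lceil\epsilon^{-2}\ln(6nN(n+1)^n/\delta)\rceil$ suffices.
3. Whenever the $m$ recording blocks of a type have been completed, they contain a sensitive context at every exposed state. It suffices that $(n+1)N^2J(1-\epsilon/N)^m\le\delta/6$. In all, there are at most $U=(n+1)NJmq$ tests.
4. No test of a sensitive context makes $I$ draws in all of which the outcome distributions of $x^0$ and $x^K$ are within $\beta/2$. By convexity, their expected distance exceeds $\beta$, so it exceeds $\beta/2$ with probability at least $\beta/2$. It suffices that $U(1-\beta/2)^I\le\delta/6$.
5. Every completed empirical distribution is within $\xi$ of the true one. There are at most $U'=U(I(K+1)+J\kappa)$ of them. Hoeffding's inequality over the subsets of the support shows that $\nu=O(\xi^{-2}(W+\ln(U'/\delta)))$ suffices.

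All these parameters can be taken polynomial. Assume that the five properties hold.

If $y$ is selected, the true distributions of $x^{y-1}$ and $x^y$ differ, so an unregistered agent holds $y$. Each bit is decoded correctly, since its empirical distribution is within $2\xi$ of the right reference and farther than $3\xi$ from the other.

A completed test of a sensitive context always selects a name. Indeed, suppose that the distributions of $x^0$ and $x^K$ are more than $\beta/2$ apart. The sequence $x^0,\dots,x^K$ changes at most $n$ times. So two consecutive distributions are more than $8\xi$ apart, and their estimates are more than $6\xi$ apart.

It follows that at the start of every non-recording block, each state exposed for its type has a nonempty queue. Condition on a past with this property. Let $X$ be the average payoff of the block, and let $p$ be the probability that it is disturbed.

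Couple the block with one that is played without tests. The two agree unless the real block is disturbed. The block without tests meets a sensitive context with probability at most $p+\epsilon$: exposed states contribute at most $p$, and the others contribute at most $\epsilon/N$ each.

Next, couple the block without tests, step by step, with the controller's play in $M^\sigma$. For every recommendation, $\sigma$ gives the unregistered agents independent uniform actions. Averaged over $\sigma$, the probability that the two plays first differ at an insensitive context is therefore at most $q\beta=\epsilon$. Together the two couplings give
$$\mathbb E\big[X+2\cdot\mathbf 1\{\text{disturbed}\}\ \big|\ \text{past}\big]\ \ge\ \mathrm{val}-2\epsilon .\tag{3}$$

Consider the first $b$ blocks. By property 2 and the cyclic assignment of types, their values sum to at least $(v-2\epsilon)b-(n+1)NJ$. At most $(n+1)NJm$ of them are recording blocks. At most $U'\nu$ are disturbed, since each disturbed block performs a step of a test.

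Finally, apply Azuma–Hoeffding to the variables $X+2\cdot\mathbf 1\{\text{disturbed}\}\in[0,3]$. Except with probability $\delta/6$, their sum falls short of the sum of their conditional means by at most $\epsilon b$, simultaneously for all $b\ge b_0$, where $b_0$ is polynomial in $1/\epsilon$ and $1/\delta$. By (3),
$$\sum_{i\le b}X_i\ \ge\ (v-5\epsilon)b-C_0,\qquad C_0=(n+1)NJ(m+1)+2U'\nu .$$
The theorem follows with $T_0=q\max\{b_0,(C_0+1)/\epsilon\}$. The agents only run the controller, store polynomially many contexts and samples, and compare empirical distributions, so their additional computation is polynomial. □
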